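# The Cost of Unknown Future Prices: Phase Transitions in I.I.D. Contextual Bandits with Paid Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with paid observations when contexts and losses are i.i.d. and the prices form an arbitrary table, fixed in advance and revealed one round at a time. An observation bought cheaply then stays useful, and the regret bound of Gong and Zhang (2026) can be polynomially loose. We determine how much of this slack can be recovered. The results hold up to logarithmic factors in the horizon $T$, the number of actions $K$ and the number of policies, for every finite policy class that uses all actions at some context.

We first find the minimax regret for every known price table and every free observation budget. We then find the smallest factor within which one online learner can match this value on all tables. For two actions, prices in $[0,1]$ and no free budget, the factor is $T^{1/24}$. It is $T^{1/18}$ for learners that must also keep the existing bound, which itself loses $T^{1/6}$. As $K$ grows through powers of $T$, the optimal exponent has infinitely many phase transitions, with plateaus at $1/3,3/7,7/15,\dots$. One deterministic purchase rule attains the optimal factor in every regime.

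## 1. Introduction

A contextual bandit learner improves its decisions by observing losses. When observations come from human raters, sensors or auditors, they have a price, and the price may change from day to day. Gong and Zhang (2026), extending Seldin et al. (2014), study a learner that sees a price $c_t(a)$ for each action in round $t$ and adds its payments to its regret. Their upper bounds have the order

$$
G(c)=L^{1/3}\Big(\sum_{t=1}^T\sqrt{\textstyle\sum_a c_t(a)}\Big)^{2/3}+\sqrt{LT}. \tag{1}
$$

Here $L$ is the logarithm of the number of policies in their adversarial result, and the regret of a regression oracle in their stochastic result. Their lower bounds concern a constant price. They leave open the combination of varying prices with a free observation budget.

The bound (1) ignores the order of the prices. With i.i.d. data the order matters, because information can be stored. Suppose two actions can be observed at price 0 in the first half of the game and at price 1 afterwards. Then (1) is of order $T^{2/3}$, while the first half alone supplies enough data for regret of order $\sqrt T$.

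Storing information is risky when future prices are unknown. Suppose the price is $T^{-1/8}$ for the first $T^{3/4}$ rounds and then moves permanently to 0 or to 1. A learner that foresees the fall buys little and has regret about $\sqrt T$. A learner that foresees the rise buys everything on offer and has regret about $T^{5/8}$. An uninformed learner that buys more than $T^{2/3}$ early observations pays $T^{1/24}\sqrt T$ before a fall. If it buys fewer, it suffers about $T^{2/3}=T^{1/24}T^{5/8}$ after a rise.

We show that this example is the worst one for two actions and prices in $[0,1]$. With more actions, the learner must also guess which prices will rise, and it can be made to guess repeatedly.

**Contributions.** We assume i.i.d. contexts and losses, and prices that do not depend on them. The following results are tight up to logarithmic factors for every finite policy class that uses all actions at some context.

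1. **Known Prices.** Theorem 2.1 gives the minimax regret for every price table and every free budget $B$. This settles the i.i.d. version of the question on varying prices.

2. **Phase Transitions.** Theorems 3.1 and 3.2 give the optimal ratio between the regret of an online learner and the minimax regret with known prices. They cover every horizon, number of actions, price cap and budget. For prices in $[0,1]$, $B\le T^{2/3}$ and $K\le T^2$, the ratio is
$$
\min\{K^{1/4}T^{1/24},\ K^{1/6}T^{1/18},\ K^{2/15}T^{1/15}\}.
$$
Infinitely many further regimes follow for larger $K$. The lower bound allows randomized, data-dependent purchases. The matching algorithm decides what to buy from the prices alone.

3. **Improvement Without Loss.** For two actions, prices in $[0,1]$ and $B=0$, Theorem 4.1 gives the optimal trade-off between this ratio and the factor by which a learner may exceed (1).

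### 1.1. Related work

**Paid observations.** Label-efficient prediction limits the number of observations (Cesa-Bianchi et al., 2005), and Seldin et al. (2014) introduced posted prices for bandits. Tucker et al. (2023) study stochastic bandits with a fixed price. Lee and Kosorok (2026) study contextual outcome acquisition under a hard budget. Abernethy et al. (2015) buy data from agents with private costs, and Immorlica et al. (2021) schedule sample purchases to track a drifting state. To our knowledge, the ratio studied here has not been determined in any of these models.

**Online purchasing.** Polynomial competitive ratios under unknown future prices are classical in one-way trading and $k$-search (El-Yaniv et al., 2001; Lorenz et al., 2009). We borrow their principle of acting so that the ratio stays safe if prices suddenly move to an extreme. In our problem the required quantity is set by statistical error, each round supplies at most one observation per action, and the least observed action determines the regret.

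**Techniques.** Our adversary repeatedly narrows attention to the worst-supplied actions, as in lower bounds for online assignment (Azar et al., 1995). Its stage lengths satisfy a squaring recursion like that of the minimax grids for batched bandits (Perchet et al., 2016; Gao et al., 2019). The class in Lemma 2.1(b) and its likelihood-ratio analysis adapt the random-advice constructions of Ito (2024) and Chase et al. (2025).

## 2. Known Prices

This section defines the model and computes the benchmark against which online learners are measured.

### 2.1. Stochastic Setting

There are $K\ge2$ actions $\mathcal A$, a finite class $\Pi$ of policies $\mathcal X\to\mathcal A$, a horizon $T\ge2$, an integer budget $B\ge0$ and a price cap $\bar c\in(0,\infty]$. The learner knows all of these.

**Assumption 2.1** (I.I.D. Data and Fixed Prices)**.** The pairs $(x_t,\ell_t)\in\mathcal X\times[0,1]^{\mathcal A}$ are i.i.d. from an unknown distribution $P$. The table $c=(c_t(a))$ has finite entries in $[0,\bar c]$ and is fixed before the game.

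In round $t$ the learner sees $x_t$ and $c_t$, plays $a_t$, and chooses $O_t\subseteq\mathcal A$. It sees $\ell_t(a)$ only for $a\in O_t$. It pays $c_t(a)$ for each such observation unless it declares the observation free, which it may do at most $B$ times in total. The regret of an algorithm $\mathsf A$ on a table $c$ is

$$
\mathfrak R(\mathsf A,c)=\sup_P\Big\{\mathbb E\Big[\sum_{t=1}^T\ell_t(a_t)+\text{payments}\Big]-T\min_{\pi\in\Pi}\mathbb E\,\ell_1(\pi(x_1))\Big\}.
$$

The same expression without payments is the *learning regret*. Define

$$
\mathfrak R^*(c)=\inf_{\mathsf A}\mathfrak R(\mathsf A,c),\qquad
\mathrm{CR}=\inf_{\mathsf A}\sup_c\frac{\mathfrak R(\mathsf A,c)}{\mathfrak R^*(c)}.
$$

The algorithm in $\mathfrak R^*(c)$ is chosen after $c$, so it knows all prices. The competitive ratio $\mathrm{CR}$ measures the cost of not knowing them.

We use a parameter $L\in[1,T]$ for the complexity of $\Pi$ and write

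$$
\varepsilon(n)=\sqrt{\frac{L}{n+L}},\qquad \lambda=\ln(eKT)+\frac{\ln|\Pi|}{L}.
$$

The letter $C$ denotes universal constants.

**Definition 2.1** (Richness)**.** The class $\Pi$ is *$L$-rich* if there is an environment $P_0$, whose losses are independent fair coins given the context, such that

$$
\mathfrak R(\mathsf A,c)\ge \tfrac1{32}\,s\,\varepsilon(\bar n_s(a)) \tag{2}
$$

for all $\mathsf A,c,a$ and $s\le T$. Here $\bar n_s(a)$ is the expected number of observations of $a$ in the first $s$ rounds under $P_0$.

**Lemma 2.1.** (a) If $\{\pi(x):\pi\in\Pi\}=\mathcal A$ for some context $x$, then $\Pi$ is $1$-rich.

(b) For every $L\in[1,T]$ there is an $L$-rich class with $\ln|\Pi|\le L+\ln(512KT)$.

In case (a), $\lambda=\ln(eKT|\Pi|)$. In case (b), $\lambda=O(\ln KT)$, so our results also capture the dependence on $\ln|\Pi|$ for these exponentially large classes. The reader may take $L=1$ on a first reading.

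### 2.2. Regret Upper and Lower Bounds

Let $n_t(a)$ count the observations of $a$ in the first $t$ rounds, and let $n_t=\min_a n_t(a)$. The next lemma is a converse to (2).

**Lemma 2.2.** Suppose the sets $O_t$ are determined by $c$ alone, and $t\,\varepsilon(n_t)\le W$ for all $t$, where $W\ge1$. Then playing an empirically best policy gives learning regret at most $C\lambda^{3/2}W$.

For integers $0\le n\le s$, form a list containing the $n$ smallest of $c_1(a),\dots,c_s(a)$ for each action $a$. Mark its $\min\{B,Kn\}$ largest entries as free, and let $\mathrm{Cost}_s(n)$ be the sum of the others. Set

$$
v_s=\min_{0\le n\le s}\{\mathrm{Cost}_s(n)+s\,\varepsilon(n)\},\qquad
V_t=\max\{\sqrt{LT},v_1,\dots,v_t\},\qquad V(c)=V_T .
$$

The quantity $V_t$ can be computed from the prices seen by round $t$.

**Theorem 2.1.** Under Assumption 2.1, if $\Pi$ is $L$-rich, then every table satisfies

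$$
\tfrac1{50}V(c)\le\mathfrak R^*(c)\le C\lambda^2V(c).
$$

The upper bound holds without richness.

## 3. Prices Revealed Online

### 3.1. Lower Bound and Phase Transitions

For real numbers $1<\rho<\sqrt H$, define

$$
z_0=H,\qquad z_{i+1}=(\rho z_i/H)^2 .
$$

This sequence decreases to zero, and $z_1=\rho^2$. Let $j\ge1$ be the first index with $z_j\le H/\rho$. Then $z_i>1$ for all $i\le j$. Put

$$
D(\rho,H)=\frac{\rho}{H}\max\{z_j,\sqrt H\}\prod_{i=1}^j(\rho z_i),\qquad
m(H)=\max\Big\{1,\ \frac{BH}{T},\ \frac{H^{3/2}}{\bar c}\sqrt{\frac LT}\Big\}.
$$

Call $\rho>1$ *forceable* if

$$
m(H)\,D(\rho,H)\le K\quad\text{for some }H\in(\rho^2,T/L].
$$

Let $\rho^*$ be the supremum of the forceable values, or $1$ if there are none.

These quantities describe an adversary that keeps some actions at about $T/H$ observations. It must keep $m(H)$ actions this short, or the learner could repair the shortage with free observations or with purchases at the cap. It holds $j$ successive sales. After each sale it raises some prices and sets the others to zero. The factor $D$ is the number of initial candidates it needs for each action that ends up short.

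**Theorem 3.1.** Under Assumption 2.1, if $\Pi$ is $L$-rich, then every algorithm satisfies

$$
\sup_c\frac{\mathfrak R(\mathsf A,c)}{V(c)}\ge\frac{\rho^*}{400}.
$$

To evaluate $\rho^*$, let $r_j=(2^j-1)/(2^{j+1}-1)$ for $j\ge0$. For $r\in(r_{j-1},r_j]$, define

$$
\phi(r)=\max\Big\{(2^{j+2}-j-3)r-2^{j+1}+2j+\tfrac32,\ \ (6\cdot2^j-j-5)r-3\cdot2^j+2j+3\Big\}.
$$

For $\kappa\ge0$, let $\psi(\kappa)=\sup\{r\in(0,\tfrac12):\phi(r)\le\kappa\}$.

**Proposition 3.1.** Let $L=1$ and $K=T^\kappa$.

(a) Suppose $\bar c=1$ and $B\le T$. Put $h=\min\{T^{1/3},T/B\}$, with $T/0=\infty$. Then

$$
\rho^*=\begin{cases}
\min\{K^{1/4}h^{1/8},\ (Kh)^{1/6},\ (K^2T)^{1/15}\},&K\le T^2,\\
T^{\psi(\kappa-1)},&K\ge T^2.
\end{cases}
$$

(b) If $\bar c=\infty$ and $B=0$, then $\rho^*=T^{\psi(\kappa)}$.

(c) The function $\psi$ is nondecreasing and tends to $1/2$. For every $j\ge1$, it equals $r_j$ on an interval of length $2r_j-\tfrac12$.

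For $1<L<T$, replace $T$ and $B$ by $T/L$ and $B/L$. The first regimes of $\psi$ are:

| $\kappa$ | $[0,\frac12]$ | $[\frac12,1]$ | $[1,\frac76]$ | $[\frac76,\frac{25}{12}]$ | $[\frac{25}{12},\frac{16}7]$ | $[\frac{16}7,\frac{37}{14}]$ |
|---|---|---|---|---|---|---|
| $\psi(\kappa)$ | $\frac{2\kappa+1}8$ | $\frac{\kappa+1}6$ | $\frac13$ | $\frac{2\kappa+5}{22}$ | $\frac{\kappa+5}{17}$ | $\frac37$ |

*Table 1.* The exponent of the ratio for uncapped prices and no free budget. A plateau ends when there are enough actions for one more sale.

**Remark 3.1.** At the constant price 1, Gong and Zhang (2026) find that free observations improve the regret rate only beyond about $K^{1/3}T^{2/3}$. For prices in $[0,1]$ and $K\le T^{1/3}$, part (a) shows that the ratio starts to fall at $B=T^{2/3}$. A budget too small to change the worst-case rate can therefore still insure against price rises.

### 3.2. Algorithm Design and Upper Bound

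Algorithm 1 pays more for an action that has few observations, and more again when few other actions are equally short. Write $\Lambda=\ln(eK)$.

---

**Algorithm 1** Purchasing by Count and Rank

**Input:** budget $B$, and a rule that computes a nondecreasing allowance $b_t$ from the prices seen so far

For each round $t=1,\dots,T$:

1. Receive $x_t$ and $c_t$. Play the empirically best policy of Lemma 2.2.
2. For every action $a$, compute
$$I_t(a)=(n_{t-1}(a)+1)\cdot\big|\{a':n_{t-1}(a')\le n_{t-1}(a)\}\big|.$$
3. If $I_t(a)\le B/\Lambda$, observe $a$ for free. Otherwise, buy the observation if $c_t(a)\,I_t(a)\le b_t$.

---

**Lemma 3.1.** Algorithm 1 uses at most $B$ free observations and pays at most $b_T\ln(eK)\ln(eT)$.

The main step is to show that the rule never runs short. The proof traces a shortage backwards through offers that the algorithm refused. These offers form the same sequence of sales as in the lower bound.

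**Lemma 3.2.** Let $g=6\sqrt\Lambda$, $\rho>\rho^*$ and $b_t=g\rho V_t$. Then, on every table, $t\,\varepsilon(n_t)\le2g\rho V(c)$ for all $t$.

**Theorem 3.2.** Under Assumption 2.1, for every finite class, Algorithm 1 with $b_t=2g\rho^*V_t$ has regret at most $C\lambda^{5/2}\rho^*V(c)$ on every table. If $\Pi$ is $L$-rich, then

$$
\frac{\rho^*}{C\lambda^2}\le\mathrm{CR}\le C\lambda^{5/2}\rho^* .
$$

## 4. Keeping the Existing Guarantee

The learner of Theorem 3.2 buys observations as insurance, so its guarantee can exceed (1) when prices fall. We now ask how far (1) can be improved on some tables while losing at most a factor $\alpha$ on the others.

**Theorem 4.1.** Under Assumption 2.1, let $K=2$, $\bar c=1$, $B=0$ and $L=1$, and let $\Pi$ be $1$-rich. For $1\le\alpha\le T^{1/24}$, put $\rho_\alpha=(T^{1/6}/\alpha)^{1/3}$.

(a) Algorithm 1 with $b_t=\max\{\alpha\sqrt T,\ \max_{0\le s<t}s\,\varepsilon(n_s)\}$ satisfies, on every table,

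$$
\mathfrak R(\mathsf A,c)\le C\lambda^{3/2}\min\{\alpha G(c),\ \rho_\alpha V(c)\}.
$$

(b) If an algorithm satisfies $\mathfrak R(\mathsf A,c)\le\alpha G(c)$ on every table, then $\mathfrak R(\mathsf A,c)\ge\rho_\alpha V(c)/128$ on some table.

In this setting $G(c)/V(c)$ can be of order $T^{1/6}$, as in the first example of the introduction. Up to logarithmic factors, the gap can be reduced to $T^{1/18}$ without weakening (1) anywhere, and no further. Reaching $T^{1/24}$ requires exceeding (1) by that same factor on some table.

## 5. Conclusion

For i.i.d. data and prices fixed in advance, we have determined, up to logarithmic factors, the regret with known prices and the cost of learning the prices online. The existing bound can be improved polynomially, but with two actions and no free budget a polynomial gap to the informed learner already remains.

Our upper bounds do not cover adversarial contexts or prices that depend on the context. In those models, cheap observations need not represent later rounds. We have also not optimized the logarithmic factors.

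## A. Proofs for Section 2

Under $P_0$, every learner and every policy has expected loss $1/2$ per round. We will therefore use throughout that

$$
\mathfrak R(\mathsf A,c)\ge\mathbb E_0[\text{payments}]. \tag{3}
$$

We also use $\varepsilon(\lfloor u\rfloor)\le\sqrt{L/u}$ for real $u>0$, which holds because $L\ge1$.

### A.1. Proof of Lemma 2.1

In both parts, fix $\mathsf A,c,a,s$, and put $n=\bar n_s(a)$ and $\Delta=\varepsilon(n)/8$. In every environment below some policy is optimal at each context that occurs, so each round contributes nonnegative expected regret.

**(a)** Let $P_0$ always present the context $x$. Obtain $P_\pm$ by changing the mean of action $a$ to $\frac12\pm\Delta$. By the chain rule, the relative entropy from $P_0$ to $P_\pm$ of the first $s$ rounds of interaction is

$$
-\tfrac n2\ln(1-4\Delta^2)\le4n\Delta^2\le\tfrac1{16}.
$$

By Pinsker's inequality, both total variation distances are at most $1/4$.

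Let $F$ be the fraction of the first $s$ rounds in which $a$ is played. The regrets under $P_+$ and $P_-$ sum to at least

$$
\Delta s\,(\mathbb E_+F+1-\mathbb E_-F)\ge\Delta s/2 .
$$

One of them is at least $\Delta s/4$, which is (2).

**(b)** Let $M=\lceil256Te^L\rceil$, and let contexts be uniform on $\{-1,1\}^M$. For each action $a$ and each $i\le M$, include a policy that plays $a$ when $x_i=1$ and a fixed other action otherwise. Then $|\Pi|\le KM\le512KTe^L$.

Obtain $P_i$ from $P_0$ by giving action $a$ the conditional mean $\frac12-\Delta x_i$. The expected learning regret of round $t$ under $P_i$ is

$$
\Delta\big(\tfrac12-\mathbb E_i[x_{t,i}\mathbb 1\{a_t=a\}]\big). \tag{4}
$$

Let $\mathsf A'$ follow $\mathsf A$ until $\mathsf A$ requests more than $n'=16(n+L)$ observations of $a$ in total. From that request on, $\mathsf A'$ observes nothing. Let $E$ be the event that this happens within $s$ rounds. Markov's inequality gives $\mathbb P_0(E)\le1/16$.

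Let $Z_{t,i}$ be the likelihood ratio of $P_i$ to $P_0$ for the first $t$ rounds of $\mathsf A'$. An observation of $a$ multiplies it by $1+2\Delta x_{t,i}(1-2\ell_t(a))$. Thus $Z_{t,i}^2(1+4\Delta^2)^{-n_t(a)}$ is a $P_0$-martingale, and

$$
\mathbb E_0Z_{t,i}^2\le e^{4\Delta^2n'}=e^L .
$$

Put $\xi_t=M^{-1}\sum_iZ_{t-1,i}x_{t,i}$. The coordinates of $x_t$ are fresh independent signs, so

$$
\mathbb E_0\xi_t^2\le e^L/M\le1/(256T).
$$

The martingale $\bar Z_t=M^{-1}\sum_iZ_{t,i}$ has increments of magnitude at most $|\xi_t|$. Hence $\mathbb E_0|\bar Z_s-1|\le1/16$, and $M^{-1}\sum_i\mathbb P_i(E)\le1/8$.

The two algorithms agree in the first $s$ rounds outside $E$. Writing $a'_t$ for the action of $\mathsf A'$, we get for $t\le s$

$$
\frac1M\sum_i\mathbb E_i[x_{t,i}\mathbb 1\{a_t=a\}]
\le\mathbb E_0[\xi_t\mathbb 1\{a'_t=a\}]+\frac18\le\frac14 .
$$

Averaging (4) over $i$ and summing over $t\le s$ gives regret at least $\Delta s/4$. ∎

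### A.2. Proof of Lemma 2.2

Consider round $t+1$ and put $n=n_t$. If $n=0$, play any policy. Otherwise let $\mathcal T_a$ be the first $n$ rounds in which $a$ was observed, and play a minimizer of

$$
\hat\ell(\pi)=\frac1n\sum_a\sum_{u\in\mathcal T_a}\ell_u(a)\mathbb 1\{\pi(x_u)=a\}.
$$

The sets $\mathcal T_a$ are deterministic, so $\hat\ell(\pi)$ is unbiased for $\ell(\pi)=\mathbb E\,\ell_1(\pi(x_1))$. Each round contributes at most one nonzero term. Thus $n\hat\ell(\pi)$ is a sum of independent $[0,1]$ variables with total mean at most $n$, and

$$
\ln\mathbb E\exp\big(\eta n(\hat\ell(\pi)-\ell(\pi))\big)\le\eta^2n\qquad(|\eta|\le1).
$$

For $n\ge\ln(2|\Pi|)$, summing over policies and both signs and optimizing $\eta$ gives

$$
\mathbb E\max_\pi|\hat\ell(\pi)-\ell(\pi)|\le2\sqrt{\ln(2|\Pi|)/n}.
$$

Since $\ln(2|\Pi|)\le L\lambda$, the expected learning regret of the round is at most

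$$
\min\{1,4\sqrt{L\lambda/n}\}\le6\sqrt\lambda\,\varepsilon(n).
$$

The total is at most $1+6\sqrt\lambda\sum_{t=1}^{T-1}W/t\le C\lambda^{3/2}W$. ∎

### A.3. Proof of Theorem 2.1

**Lower bound.** Write $R=\mathfrak R(\mathsf A,c)$. Fix $s$ and let $n=\lfloor\min_a\bar n_s(a)\rfloor$. By (2),

$$
s\,\varepsilon(n)\le\sqrt2\,s\,\varepsilon(n+1)\le46R .
$$

We claim that $\mathrm{Cost}_s(n)\le R$. This is clear if $B\ge Kn$. Otherwise let $\tau$ be the largest entry of the list that is not marked free.

Under $P_0$, let $q_t(a)$ be the probability of observing $a$ in round $t$, and $f_t(a)$ the probability of doing so for free. Summing over $t\le s$ and all $a$, (3) gives

$$
R\ge\sum\min\{c_t(a),\tau\}\,(q_t(a)-f_t(a))\ge\sum\min\{c_t(a),\tau\}\,q_t(a)-\tau B .
$$

We have $q_t(a)\le1$ and $\sum_{t\le s}q_t(a)\ge n$. So the last sum is at least the sum of $\min\{\cdot,\tau\}$ over the list, which equals $\mathrm{Cost}_s(n)+\tau B$. This proves the claim, and hence $v_s\le47R$.

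Finally, (2) with $\bar n_T(a)\le T$ gives $\sqrt{LT}\le\sqrt2\,T\varepsilon(T)\le46R$.

**Upper bound.** Let $J=1+\lfloor\log_2T\rfloor$. For each power of two $s\le T$, take the list for a minimizer $n$ of $v_s$. Keep $\lfloor n/J\rfloor$ entries of each action, taking its paid entries first. This keeps at most a $1/J$ fraction of the free entries.

Observe all kept entries of all $J$ lists. This uses at most $B$ free observations and costs at most $JV(c)$. Since $\lfloor n/J\rfloor+L\ge(n+L)/J$, every $t\in[s,2s)$ satisfies

$$
t\,\varepsilon(n_t)\le2s\sqrt J\,\varepsilon(n)\le2\sqrt J\,V(c).
$$

Lemma 2.2 completes the proof. ∎

## B. Proofs for Section 3

The definition of $D$ gives two facts:

$$
\begin{aligned}
\rho^3\le H&:\quad j=1,\qquad D=\max\{\rho^4/H^{1/2},\ \rho^6/H\};\\
\rho^3>H&:\quad j\ge2,\qquad D\ge\frac{\rho}{\sqrt H}(\rho z_1)(\rho z_2)=\frac{\rho^{11}}{H^{5/2}}>1 .
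\end{aligned}\tag{5}
$$

Counts and the values $V_s$ at a real time $s$ are evaluated at $\lfloor s\rfloor$.

### B.1. Proof of Theorem 3.1

If no value is forceable, the result follows from Theorem 2.1. Otherwise fix a forceable $\rho$ with witness $H$. We find a table with $\mathfrak R(\mathsf A,c)\ge\rho V(c)/400$. We may assume

$$
\mathfrak R(\mathsf A,c)\le\rho V(c)\quad\text{for every table }c. \tag{6}
$$

We may also assume $D\ge1$. Indeed, if $D<1$, then $\rho^8<H$ by (5). The value $H'=\rho^8$ has $D(\rho,H')=1$, and

$$
m(H')\le\max\{1,m(H)\sqrt{H'/H}\}\le\max\{1,m(H)D(\rho,H)\}\le K,
$$

so $H'$ is another witness.

**Parameters.** Put

$$
y=T/H\ge L,\qquad U=\sqrt{Ly}\,H/\rho,\qquad U'=\sqrt{Ly}\,\max\{z_j,\sqrt H\}.
$$

Then $\sqrt{LT}\le U'\le U$. Let $s_i=yz_i$ for $0\le i\le j$, and $s_{j+1}=y$. Thus $T=s_0>s_1>\dots>s_{j+1}$. Define

$$
m_0=m(H),\qquad m_i=\rho z_im_{i-1}\quad(1\le i<j),\qquad m_j=\rho z_jm_{j-1}\frac{U'}U .
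$$

We have $m_j=m(H)D\le K$. The $m_i$ are nondecreasing. For the last step, this follows from $D\ge1$ if $j=1$, and from $\rho z_jU'/U\ge\rho^2/\sqrt H>1$ if $j\ge2$.

Define prices

$$
p_i=\frac{\rho U}{ym_i}\quad(0\le i<j),\qquad p_j=\frac{\rho U'}{ym_j}.
$$

For $1\le i\le j$, they satisfy

$$
m_{i-1}s_ip_i=U,\qquad p_{i-1}/p_i=\rho z_i>1 . \tag{7}
$$

The largest is $p_0=H^{3/2}\sqrt{L/T}/m(H)\le\bar c$.

**The table.** All prices are zero up to time $y$. For $i=j,j-1,\dots,0$, *stage $i$* consists of the rounds in $(s_{i+1},s_i]$. In this stage the actions in a set $S_i$ cost $p_i$, and all others cost zero.

Let $S_j$ be any set of $\lceil m_j\rceil$ actions. Let $S_{i-1}$ consist of the $\lceil m_{i-1}\rceil$ actions in $S_i$ with the smallest values of $\bar n_{s_i}(a)$. These expectations depend only on the prices up to $s_i$. The construction therefore defines a deterministic table $c$.

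Let $c'$ agree with $c$ up to $s_j$ and be zero afterwards.

**Values of the tables.** We show that

$$
V(c)\le4U,\qquad V(c')\le2U'. \tag{8}
$$

There are three cases for an integer $s\le T$.

- On either table, if $s\le2s_j$, take $n=\min\{s,\lfloor y\rfloor\}$. The cost is zero, and $s\,\varepsilon(n)\le\max\{\sqrt{Ls},\,2s_j\sqrt{L/y}\}\le2U'$.

- On $c'$, if $s>2s_j$, at least $s/2$ of the first $s$ rounds have all prices zero. Thus $v_s\le\sqrt{2Ls}\le2U'$.

- On $c$, if $2s_{i+1}<s\le2s_i$ with $0\le i<j$, take $n=\lfloor s_{i+1}\rfloor$. Actions outside $S_i$ cost zero in every round of $(s_{i+1},s]$, and there are at least $n$ such rounds. Actions in $S_i$ cost at most $p_{i+1}$ in each of the first $n$ rounds. By (7), $\mathrm{Cost}_s(n)\le2m_is_{i+1}p_{i+1}=2U$. Also $s\,\varepsilon(n)\le2s_i\sqrt{L/s_{i+1}}=2U$.

**The learner runs short.** Work under $P_0$ on table $c$. Let $Q_i$ be the expected payment in stage $i$, and $B_i$ the expected number of observations declared free in that stage. The learner behaves identically on $c$ and $c'$ through stage $j$. By (3), (6) and (8),

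$$
Q_j\le2\rho U',\qquad\sum_{i<j}Q_i\le4\rho U .
$$

Track the average expected number of observations over the current set $S_i$. It is at most $y$ when stage $j$ begins. Stage $i$ raises it by at most $Q_i/(m_ip_i)+B_i/m_i$. Passing from $S_i$ to $S_{i-1}$ does not raise it. Since $m_i\ge m_0\ge B/y$, its final value is at most

$$
y+\frac{yQ_j}{\rho U'}+\frac{y}{\rho U}\sum_{i<j}Q_i+\frac B{m_0}\le8y .
$$

Some action therefore has $\bar n_T(a)+L\le9y$. By (2) and (8),

$$
\mathfrak R(\mathsf A,c)\ge\frac{T\sqrt{L/y}}{96}=\frac{\rho U}{96}\ge\frac{\rho V(c)}{384}.\qquad∎
$$

### B.2. Proof of Proposition 3.1

**Parts (b) and (c).** Induction gives $z_i=H^{2-2^i}\rho^{2^{i+1}-2}$. Write $\rho=H^r$. Then $z_i\le H/\rho$ exactly when $r\le r_i$, and substitution gives $D=H^{\phi(r)}$.

At $r=r_j$ we have $z_j=H/\rho$ and $z_{j+1}=1$. As $r$ passes $r_j$, the value of $D$ therefore jumps by the factor $\rho^2/\sqrt H$. So $\phi$ jumps by $2r_j-\frac12>0$. Between jumps it is continuous and strictly increasing, and it is finite on $(0,\frac12)$. This proves (c).

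Every linear piece of $\phi$ has a negative intercept, and all jumps are upward. Hence $D(\rho,H)$ is nonincreasing in $H$. When $m\equiv1$, the best witness is $H=T$. This proves (b).

**Part (a).** Here $m(H)=\max\{1,H/h,H^{3/2}/\sqrt T\}$. In both cases of (5),

$$
D\ge\max\{\rho^4/H^{1/2},\ \rho^6/H,\ \rho^{15/2}/H^{3/2}\}.
$$

Multiply these three terms by $\sqrt{H/h}$, $H/h$ and $H^{3/2}/\sqrt T$, respectively. Each multiplier is at most $m(H)$. So a forceable $\rho$ satisfies

$$
K\ge\max\{\rho^4/\sqrt h,\ \rho^6/h,\ \rho^{15/2}/\sqrt T\}. \tag{9}
$$

Conversely, let $K\le T^2$ and let $\rho>1$ satisfy (9). Then $\rho^3\le T$. Take $H=\max\{h,\rho^3\}$. If $H=h$, then $m(H)=1$ and $D\le K$ by (5). If $H=\rho^3$, then $D=\rho^3$, and $m(H)D$ is the larger of the last two terms in (9). In either case $\rho$ is forceable. This proves the first formula.

Now let $K\ge T^2$, so that $T^{1/3}$ is forceable. For $\rho>T^{1/3}$, every admissible $H$ has $j\ge2$. The corresponding intercepts of $\phi$ are at most $-5/2$, so $H^{3/2}D$ is nonincreasing in $H$. So is $m(H)/H^{3/2}$. The best witness is thus $H=T$, where $m(T)=T$. For $\rho=T^r$, the condition becomes $\phi(r)\le\kappa-1$. ∎

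### B.3. Proof of Lemma 3.1

For each $i$, order the $i$-th observations of the different actions by time, breaking ties arbitrarily. Consider the one that is $q$-th from the end. At the start of its round, its action has $i-1$ observations, and at least $q$ actions have at most $i-1$. Its index is therefore at least $iq$.

Distinct observations have distinct pairs $(i,q)$, with $i\le T$ and $q\le K$. A free observation has $iq\le B/\Lambda$, so there are at most $\sum_{q\le K}B/(\Lambda q)\le B$ of them. The payments total at most

$$
\sum_{i\le T}\sum_{q\le K}\frac{b_T}{iq}\le b_T\ln(eT)\ln(eK).\qquad∎
$$

### B.4. Proof of Lemma 3.2

Put $W=g\rho V(c)$, and suppose that $t'\varepsilon(n_{t'})>2W$ in some round $t'$. We show that $\rho$ is forceable, which contradicts $\rho>\rho^*$.

Define

$$
t=t'/2,\qquad y=Lt^2/W^2,\qquad H=t/y=W^2/(Lt).
$$

The supposition says that $n_{t'}+L<y$. Together with $V(c)\ge\sqrt{LT}$, this gives $\rho^2<H\le T/L$. We will use the identities

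$$
\sqrt{Ly}=W/H,\qquad\sqrt{Lt}=W/\sqrt H .
$$

Call an action *short at time $s$* if $n_s(a)+1\le y$. Let $k_s$ be the number of such actions. It is nonincreasing, and it is positive up to time $t'$. Put

$$
\theta_s=\frac{g\rho V_s}{yk_s}.
$$

**Refusals.** Suppose an action $a$ is short at the start of a round $u>s$ and is not observed in that round. Its index is at most $yk_s$. The two tests in Algorithm 1 therefore imply

$$
c_u(a)>\theta_s\qquad\text{and}\qquad B<\Lambda yk_s. \tag{10}
$$

An action that is short at $t'$ goes unobserved in some round of $(t,t']$, since there are at least $t>y$ such rounds. Hence

$$
\theta_t<\bar c\qquad\text{and}\qquad B<\Lambda yk_t. \tag{11}
$$

**One step backwards.** We claim that, for $y\le s'\le s\le t$,

$$
gV_s\le s\sqrt{L/s'}\quad\Longrightarrow\quad\theta_s\ge\Lambda\rho\,\frac{s'}y\,\theta_{s'} . \tag{12}
$$

Let $n$ attain the minimum in $v_{\lfloor s\rfloor}$. Then $(s/2)\varepsilon(n)\le V_s$, so $n+L\ge g^2s'/4=9\Lambda s'$. Since $L<y\le s'$, we have $n\ge8\Lambda s'$.

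The list defining $\mathrm{Cost}_{\lfloor s\rfloor}(n)$ has $k_sn$ entries belonging to actions that are short at $s$. Discard from these:

- the entries marked free, of which there are fewer than $\Lambda yk_s$ by (11);
- the entries from rounds up to $s'$, of which there are at most $s'k_s$;
- the entries that the algorithm observed, of which there are fewer than $yk_s$.

At most $3\Lambda s'k_s$ entries are discarded, so at least $5\Lambda s'k_s$ remain. By (10), each remaining entry exceeds $\theta_{s'}$. Thus $V_s\ge5\Lambda s'k_s\theta_{s'}$, which proves (12).

**Iterating.** Take the sequence $z_i$ and the index $j$ for $(\rho,H)$, and put $s_i=yz_i$. Then $t=s_0>\dots>s_j>y$. For $i<j$,

$$
s_i\sqrt{L/s_{i+1}}=\sqrt{Ly}\,H/\rho=gV(c)\ge gV_{s_i}.
$$

So (12) applies to every consecutive pair. As $j\ge1$,

$$
\theta_t\ge\Lambda\,\theta_{s_j}\prod_{i=1}^j(\rho z_i). \tag{13}
$$

**The earliest threshold.** We next show that

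$$
\theta_{s_j}\ge\frac{W}{yK}\cdot\frac\rho H\max\{z_j,\sqrt H\}. \tag{14}
$$

For every $s\le t$, we have $k_s\le K$ and $gV_s\ge\sqrt{Lt}=(W/H)\sqrt H$. If also $gV_{s_j}\ge(W/H)z_j$, then (14) follows at once.

Otherwise $z_j>\sqrt H$ and $gV_{s_j}<s_j\sqrt{L/y}$. Applying (12) with $s'=y$ gives

$$
\theta_{s_j}\ge\rho\,\theta_y\ge\frac W{yK}\cdot\frac\rho H\cdot\rho\sqrt H .
$$

Since $\rho^2=z_1\ge z_j>\sqrt H$, we have $\rho\sqrt H>H/\rho\ge z_j$. So (14) holds in this case too.

**Conclusion.** By (13) and (14), $\theta_t\ge\Lambda WD/(yK)$. Comparing with $\theta_t\le W/(yk_t)$ and using (11),

$$
K\ge\Lambda k_tD\ge D\max\{1,B/y\}\ge D\max\{1,BH/T\}.
$$

Comparing instead with $\theta_t<\bar c$,

$$
K\ge\frac{DW}{y\bar c}=D\,\frac{H^{3/2}}{\bar c}\sqrt{\frac Lt}\ge D\,\frac{H^{3/2}}{\bar c}\sqrt{\frac LT}.
$$

Thus $K\ge m(H)D(\rho,H)$, and $\rho$ is forceable. ∎

### B.5. Proof of Theorem 3.2

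Take $\rho=2\rho^*$. By Lemma 3.1, the algorithm respects the free budget and pays at most $C\lambda^{5/2}\rho^*V(c)$. Its observation sets depend only on $c$. Lemmas 3.2 and 2.2 therefore bound its learning regret by $C\lambda^2\rho^*V(c)$.

The upper bound on $\mathrm{CR}$ follows from $\mathfrak R^*(c)\ge V(c)/50$. The lower bound follows from Theorem 3.1 and $\mathfrak R^*(c)\le C\lambda^2V(c)$. ∎

## C. Proof of Theorem 4.1

**(a)** Write $V=V(c)$, $G=G(c)$ and $S=\alpha\sqrt T$. Let $W=\max_s s\,\varepsilon(n_s)$ be attained at $t$. By Lemmas 3.1 and 2.2, the regret is at most $C\lambda^{3/2}\max\{S,W\}$. Since $\alpha\le\rho_\alpha$, we have $S\le\min\{\alpha G,\rho_\alpha V\}$. It remains to bound $W$, and we may assume $W\ge8\sqrt T$.

Let $a$ be a least observed action at time $t$, and put $y=n_t+1=(t/W)^2$. Then $1\le y\le t/64$. The index of $a$ is at most $2y$ in every round up to $t$.

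For $t/2+1\le s\le t$, we have $b_s\ge(s-1)\varepsilon(n_{s-1})\ge W/2$. Action $a$ is refused in at least $t/2-1-y\ge t/4$ of these rounds, each time at a price above $W/(4y)$. Therefore

$$
G^{3/2}\ge\frac t4\sqrt{\frac W{4y}}=\frac{W^{3/2}}8,\qquad\text{so}\quad W\le4G .
$$

If $W\le2V$, we are done. Otherwise a minimizer $n$ of $v_t$ satisfies $n+1\ge(t/V)^2=y(W/V)^2\ge4y$. Of the $n$ cheapest offers for $a$ up to round $t$, at least $n+1-y\ge\frac12y(W/V)^2$ were refused. Each of these has price above $S/(2y)$. Hence $V\ge\frac14S(W/V)^2$.

Combining the two bounds with $G\le3T^{2/3}$ gives

$$
W^3\le4G\cdot\frac{4V^3}S\le48\rho_\alpha^3V^3 .
$$

**(b)** Put $\rho=\rho_\alpha\in[1,T^{1/18}]$ and $\tau=\rho^2T^{2/3}$. Action 2 always costs zero. Action 1 costs $\rho^{-3}$ up to time $\tau$. Afterwards it costs 1 in table $c$ and zero in table $c'$.

We have

$$
G(c')\le\rho^{1/3}T^{4/9}+\sqrt T\le2\sqrt T .
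$$

By (3) and the hypothesis, $\bar n_\tau(1)\le2\alpha\rho^3\sqrt T=2T^{2/3}$ on $c'$. The same holds on $c$, since the tables agree up to $\tau$.

If $\mathfrak R(\mathsf A,c)<T^{2/3}$, then (3) allows at most $T^{2/3}$ further observations of action 1 in expectation. In that case $\bar n_T(1)+1\le4T^{2/3}$, and (2) applies. In either case,

$$
\mathfrak R(\mathsf A,c)\ge T^{2/3}/64 .
$$

Finally, taking $n=\min\{s,\lfloor\tau\rfloor\}$ in $v_s$ gives

$$
V(c)\le\tau\rho^{-3}+\max\{\sqrt T,\ T/\sqrt\tau\}=2T^{2/3}/\rho .
$$

Thus $\mathfrak R(\mathsf A,c)\ge\rho V(c)/128$. ∎
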